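# Faster strongly polynomial algorithms for constrained inverse min–max spanning tree problems under the weighted Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inverse min–max spanning tree problem under the weighted sum-type Hamming distance, together with the two mixed type problems of Liu and Wang. On a graph with $n$ nodes and $m$ edges, the known algorithms take time of order at least $mn$ in the worst case, even with a linear-time minimum cut routine. For arbitrary nonnegative real weights, we solve all three problems deterministically with $\tilde O(m^{3/2})$ arithmetic operations. We also obtain the bounds $O(n^{2.69})$ for simple graphs and $\tilde O(m)$ for graphs excluding a fixed minor. The algorithms use Sun's recent construction of circular orders for near-minimum cuts as a subroutine.

**Keywords** Min–max spanning tree · Inverse problems · Hamming distance · Minimum cut · Strongly polynomial algorithms

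## 1 Introduction

Throughout, $G=(V,E,c)$ is a connected loopless graph with $n$ nodes, $m\ge2$ edges and a real cost vector $c$. For a nonempty edge set $X$, put $c^b(X)=\max_{e\in X}c_e$. A spanning tree minimizing $c^b$ is a *min–max spanning tree*. One can be found in linear time [1].

In the inverse problem a spanning tree $T^0$ is prescribed, and each edge has a weight $w_e\ge0$ and modification bounds $l_e,u_e\ge0$. More generally, we allow a nonempty forest $F$ to be prescribed, so that $F=T^0$ is the classical case. A new cost vector $d$ is *feasible* if

(a) $F$ is contained in a min–max spanning tree with respect to $d$;

(b) $-l_e\le d_e-c_e\le u_e$ for every $e\in E$.

Let $H(c_e,d_e)$ be $0$ if $c_e=d_e$ and $1$ otherwise, and put
$$h^s(d)=\sum_{e\in E}w_eH(c_e,d_e),\qquad h^b(d)=\max_{e\in E}w_eH(c_e,d_e).$$
The *sum-type problem* minimizes $h^s$ over the feasible vectors. Given $M>0$, the *first mixed type problem* minimizes $h^b$ over the feasible vectors with $h^s\le M$. The *second mixed type problem* minimizes $h^s$ over those with $h^b\le M$.

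Yang and Zhang [2] treated the inverse problem under the $l_1$ and $l_\infty$ norms. Liu and Yao [3] solved the sum-type problem by computing a minimum cut for each of at most $n$ candidate values of $d^b(T^0)$. Liu and Wang [4] introduced the mixed problems, and their main theorem solves the first one in $O(n^4\log m)$ time. Dong et al. [5] recently treated the sum-type problem for a forest, again with a minimum cut computation for each candidate value.

Faster cut algorithms improve these bounds directly. Karger [6] gave a randomized near-linear algorithm, Henzinger et al. [7] gave a deterministic one, and deterministic linear time has now been reached; see Sun [8] and the work of Gholami, Hajiaghayi and Mittal discussed there. This yields $O(mn)$ time for the sum-type problem and $O(mn\log m)$ for the first mixed problem. To our knowledge, these are the best strongly polynomial bounds available from the literature. Kenneth-Mordoch and Krauthgamer [9] and Sun [8] reuse cut information after small changes in the capacities. With arbitrary weights, however, the cut value may grow by a large factor at every candidate value.

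We solve all three problems in
$$\tilde O\bigl(m\min\{\eta,\,1+\log W\}\bigr)\ \text{ time, and, if $G$ is simple, also in }\ \tilde O\bigl(n^{(3+\omega)/2}\bigr)\ \text{ time.}\tag{1}$$
The parameters are as follows.

- $\eta$ is the largest ratio of edges to nodes in a simple minor of $G$. Such a minor on $\nu$ nodes has at most $\min\{m,\nu^2\}\le\nu\sqrt m$ edges, so $\eta\le\sqrt m$. If $G$ excludes a fixed minor, for example if it is planar, then $\eta=O(1)$ [10].
- $W$ is the ratio of the largest to the smallest positive weight, with $W=1$ if all weights vanish.
- $\omega\in[2,3]$ is any constant for which a recursive bilinear algorithm over the rationals multiplies $n\times n$ matrices in $O(n^\omega)$ operations. One may take $\omega=2.376$ [11].

In particular, on simple graphs the time is $O(mn^{0.9})$ for all weights and at every density.

Several ideas come from earlier work. The reduction to cuts and the final bisection follow [3,4]. Keeping a description of the near-minimum cuts through a phase of updates follows [8,9]. The use of monotone matrices for cuts goes back to Mukhopadhyay and Nanongkai [12], and the thresholds in Lemma 2.3 are the envelope breakpoints of Kaplan et al. [13]. We separate scales by a maximum spanning tree as in Benczúr and Karger [14], recurse over time with contraction as in Eppstein [15], and balance matrix products against direct computation as in Matoušek [16]. Our main concern is to share work between different scales without losing exactness. Very light edges cannot simply be discarded, since they may decide the optimum.

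Section 2 collects preliminary results. Section 3 treats the sum-type problem, Sect. 4 treats the mixed problems, and Sect. 5 states what remains open.

Time means the number of arithmetic operations, comparisons and index operations, and $\tilde O$ hides a fixed power of $\log m$. For $\emptyset\ne S\subsetneq V$, the *cut* $\delta(S)$ consists of the edges with exactly one end in $S$. The minimum cut capacity of a capacitated graph $K$ is denoted by $\lambda(K)$. We write $w(X)=\sum_{e\in X}w_e$.

## 2 Preliminary results

We begin with the reduction of [3,4], in the form needed here.

**Lemma 2.1** *Condition (a) holds if and only if some cut has $d_e\ge d^b(F)$ on all its edges.*

*Proof* Let $z$ be the cost of a min–max spanning tree under $d$. Such a cut exists exactly when the edges of cost less than $d^b(F)$ fail to connect $V$, that is, when $z\ge d^b(F)$. This inequality is necessary for (a). If it holds, then $F$ lies in the connected spanning subgraph of edges of cost at most $z$, and extends to a spanning tree of that subgraph. □

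Define
$$p_0=\max_{e\in F}(c_e-l_e),\qquad P=\{p_0\}\cup\{c_e: e\in F,\ c_e\ge p_0\}.$$
Then $|P|\le n$. For $p\in P$ and $\emptyset\ne S\subsetneq V$, call $(p,S)$ *admissible* if $c_e+u_e\ge p$ for all $e\in\delta(S)$. Put
$$A(p)=\{e\in F:c_e>p\},\qquad B(p,S)=\{e\in\delta(S):c_e<p\}.$$
These two sets are disjoint.

**Lemma 2.2** *If $(p,S)$ is admissible, then changing the costs on $A(p)\cup B(p,S)$ to $p$ gives a feasible vector. Conversely, every feasible vector changes all costs on $A(p)\cup B(p,S)$ for some admissible pair $(p,S)$.*

*Proof* The stated change satisfies (b), by admissibility and because $p\ge p_0$. The new costs are at most $p$ on $F$ and at least $p$ on $\delta(S)$, so Lemma 2.1 gives (a).

Conversely, let $d$ be feasible, let $q=d^b(F)$, and take a cut $\delta(S)$ from Lemma 2.1. By (b), $q\ge p_0$. Let $p$ be the largest member of $P$ with $p\le q$. If $e\in A(p)$, then $c_e\in P$, and so $c_e>q\ge d_e$. If $e\in\delta(S)$, then $c_e+u_e\ge d_e\ge p$. Hence $(p,S)$ is admissible, and $d_e>c_e$ on $B(p,S)$. □

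An order $v_1,\dots,v_n$ of the nodes, read circularly, *displays* a cut if one side is $\{v_{i+1},\dots,v_j\}$ for some $1\le i<j\le n$. We use the following consequence of Theorem 1.4 of the preprint [8], taken with its parameter $g=9/8$. A near-linear time bound would suffice for us.

**Theorem 2.1** (Sun [8]) *Let $K$ be a connected graph with at least two nodes and positive real capacities. In deterministic linear time, with unit-cost addition, subtraction and comparison, one can find two orders such that every cut of capacity at most $\frac98\lambda(K)$ is displayed by one of them.*

Fix a capacitated graph and an order. Let $L$ be the Laplacian of the graph, and let $x_i$ be the indicator vector of $\{v_1,\dots,v_i\}$. The cut with side $\{v_{i+1},\dots,v_j\}$ has capacity
$$C(i,j)=Z(i,i)+Z(j,j)-2Z(i,j),\qquad\text{where } Z(i,j)=x_i^{\mathsf T}Lx_j.\tag{2}$$
For $i<i'<j<j'$ we have
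$$C(i,j)+C(i',j')-C(i,j')-C(i',j)=-2(x_{i'}-x_i)^{\mathsf T}L(x_{j'}-x_j)\ge0,\tag{3}$$
since the two vectors indicate disjoint sets and the off-diagonal entries of $L$ are nonpositive.

A matrix $X$ is *Monge* if $X(i,j)+X(i',j')\le X(i,j')+X(i',j)$ whenever $i<i'$ and $j<j'$. This inequality implies that the position of the first minimum of a row is nondecreasing in the row index.

Split $\{1,\dots,n\}$ recursively into halves. An interval with left half $I$ and right half $J$ defines a *block*, namely the submatrix of $C$ on $I\times J$ with its columns listed in decreasing order. Every pair $i<j$ lies in exactly one block. By (3), every block is Monge.

**Lemma 2.3** *Let $X$ be a Monge matrix with at most $k$ rows and $k$ columns, accessed by evaluating entries. An update specifies an interval of rows and an interval of columns. It adds to $X(i,j)$ an amount depending only on whether $i$ and $j$ lie in their respective intervals, and it leaves $X$ Monge. Then the position of a minimum entry can be maintained with $k\log^{O(1)}(2k)$ initial work and $\log^{O(1)}(2k)$ work per update, counting each evaluation as one step.*

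*Proof* Build balanced binary trees of intervals on the rows and on the columns. For a row interval $R$ with first half $R^-$ and second half $R^+$, put
$$D_R(j)=\min_{i\in R^-}X(i,j)-\min_{i\in R^+}X(i,j).$$
Let $j<j'$. Apply the Monge inequality to a minimizing row of $R^-$ for column $j'$ and a minimizing row of $R^+$ for column $j$. This gives $D_R(j)\le D_R(j')$. Store the *threshold* $\tau(R)$, the number of columns with $D_R(j)\le0$.

Say that $R$ *splits* a column interval $Q$ if $Q$ contains both $\tau(R)$ and $\tau(R)+1$. If it does not, the threshold identifies a half of $R$ that contains a minimum of $X$ on $R\times Q$. Make the symmetric definitions for column intervals. A leaf neither splits nor is split.

Call a pair $(R,Q)$ of tree intervals *tied* if each splits the other. For every tied pair, keep in a dictionary the position of a minimum on $R\times Q$. The intervals split by a given interval lie on one root-to-leaf path. Each interval therefore belongs to $O(\log k)$ tied pairs, which can be listed from the thresholds.

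A minimum on any pair $(R,Q)$ is found as follows. If both are leaves, or if the pair is tied, the answer is at hand. Otherwise one member is not a leaf and does not split the other. Replace it by the indicated half and repeat. This search has $O(\log k)$ steps, and starting it at the two roots gives a minimum of $X$.

After an update, call a tree interval *dirty* if it meets both the corresponding update interval and its complement. There are $O(\log k)$ dirty intervals. If $R$ is not dirty, then in each column all rows of $R$ change equally, so $\tau(R)$ is unchanged. The same holds for column intervals. If neither $R$ nor $Q$ is dirty, then their tied status is unchanged and $R\times Q$ is shifted by a constant, so a stored position stays correct.

Delete the records that involve a dirty interval. Recompute the dirty thresholds from the leaves upward by binary search. A value $D_R(j)$ is obtained by searching $(R^-,\{j\})$ and $(R^+,\{j\})$, which reads only thresholds below $R$ and no records. Column thresholds are handled symmetrically.

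Finally, process the $O(\log^2k)$ tied pairs with a dirty member in increasing order of $|R|+|Q|$. For each pair, compare the results of searching $(R^-,Q)$ and $(R^+,Q)$. These searches read only records of smaller pairs, which are already correct. This proves the update bound. To initialize, treat every interval as dirty. □

**Lemma 2.4** *Consider a graph with $O(m)$ nodes and edges, and a fixed order. After preprocessing in $\tilde O(1)$ time per node and edge, a lightest displayed cut and its capacity can be maintained in $\tilde O(1)$ time per insertion of an edge of positive capacity.*

*Proof* Represent an edge $v_av_{a'}$ with $a<a'$ by the weighted point $(a,a')$. Then $C(i,j)$ is the total weight in the two rectangles $a\le i<a'\le j$ and $i<a\le j<a'$. A two-dimensional segment tree, with nodes created on demand, supports these sums and point insertions in $O(\log^2m)$ time.

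Apply Lemma 2.3 to each block, and keep the block minima in a heap. Each index occurs in $O(\log m)$ blocks, which gives the preprocessing bound. Inserting $v_av_{a'}$ adds its capacity to $C(i,j)$ precisely when exactly one of $i,j$ lies in $[a,a'-1]$. This is an update of the permitted form. It affects only blocks whose defining interval meets both $[a,a'-1]$ and its complement, and there are $O(\log m)$ of these. □

## 3 Problem under the weighted sum-type Hamming distance

This section concerns the problem
$$\min\{h^s(d): d\text{ satisfies (a) and (b)}\}.\tag{4}$$

Let $\Omega=2w(E)$ if $w(E)>0$, and let $\Omega=1$ otherwise. Make two copies of each edge $e$. The first has capacity $w_e$ and key $c_e$, and is omitted if $w_e=0$. The second has capacity $\Omega$ and key $c_e+u_e$. List the copies by nondecreasing key as $g_1,\dots,g_N$, so that $m\le N\le2m$. Put
$$G_t=(V,\{g_1,\dots,g_t\}),\qquad\lambda_t=\lambda(G_t).$$
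Let $t(p)$ be the number of keys smaller than $p$. We call the at most $n$ numbers $t(p)$, $p\in P$, the *query times*.

**Lemma 3.1** *Given $\lambda_t$ at all query times, problem (4) can be solved, or shown to be infeasible, in $\tilde O(m)$ time.*

*Proof* If $(p,S)$ is admissible, the cut with side $S$ has capacity $w(B(p,S))$ in $G_{t(p)}$, and $w(A(p))+w(B(p,S))\le w(E)<\Omega$. Otherwise this cut has capacity at least $\Omega$. After sorting $F$ by cost, compute
$$\min_{p\in P}\bigl(w(A(p))+\lambda_{t(p)}\bigr).$$
By Lemma 2.2, the problem is infeasible if this number is at least $\Omega$, and otherwise this number is the optimal value.

For a minimizing $p$, find a minimum cut of $G_{t(p)}$ by Theorem 2.1 and Lemma 2.4, or take a component if the graph is disconnected. Lemma 2.2 then gives an optimal vector. □

We first solve a restricted version, in which the cut value grows by only a polynomial factor.

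**Lemma 3.2** *Let $K_0$ be a connected graph with at least two nodes, and let $K_1,\dots,K_q$ arise from it by successive edge insertions. Suppose that there are $\mu\le N$ edges in all, with positive capacities, and that $\lambda(K_q)\le N^2\lambda(K_0)$. In $\tilde O(\mu)$ time one can compute every $\lambda(K_t)$, together with $O(\log N)$ pairs of orders. For each $t$, a designated pair displays every cut of $K_t$ of capacity at most $\frac{21}{20}\lambda(K_t)$.*

*Proof* We work in phases, the first starting at time $0$. A phase starting at time $s$ applies Theorem 2.1 to $K_s$. It then uses Lemma 2.4 to maintain the least capacity $z_t$ of a cut displayed by the two orders.

We always have $z_t\ge\lambda(K_t)$. Cut capacities only increase, so equality holds whenever $\lambda(K_t)\le\frac98\lambda(K_s)$. In particular, $z_s=\lambda(K_s)$.

If $z_t\le\frac{21}{20}z_s$, it follows that $z_t=\lambda(K_t)$. The current orders also have the required property at time $t$, since $(21/20)^2<9/8$. If $z_t>\frac{21}{20}z_s$, it follows that $\lambda(K_t)>\frac{21}{20}\lambda(K_s)$, and we start a new phase at $t$. There are $O(\log N)$ phases, each taking $\tilde O(\mu)$ time. □

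We now divide the whole sequence into parts of this kind. While $G_t$ is disconnected, $\lambda_t=0$. For connected $G_t$, let $\beta_t$ be the least capacity in a maximum spanning tree. Every cut meets this tree, and the edges of capacity greater than $\beta_t$ do not connect $V$. Hence
$$\beta_t\le\lambda_t\le N\beta_t.$$
The values $\beta_t$ are nondecreasing. They are found in $O(N\log N)$ time by maintaining a maximum spanning forest with dynamic trees [17].

Let $s_1$ be the first time at which $G_t$ is connected. Let $s_{k+1}$ be the first $t$ with $\beta_t>N\beta_{s_k}$, as long as such a time exists. This defines $s_1,\dots,s_r$, and we set $s_{r+1}=N+1$. *Epoch $k$* consists of the times $s_k\le t<s_{k+1}$. With $\gamma_k=\beta_{s_k}$ and $U_k=N^2\gamma_k$, we have
$$\gamma_k\le\lambda_t\le U_k\ \text{ in epoch }k,\qquad\gamma_{k+1}>N\gamma_k,\qquad\gamma_{k+2}>U_k,\tag{5}$$
whenever the indices are at most $r$. Each $\gamma_k$ is an edge capacity, so $r\le1+\log_2(2mW)$.

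Applying Lemma 3.2 directly to each epoch would read the whole graph $r$ times. The next algorithm avoids this by contraction. The idea is that if many nodes survive the contraction of heavy edges, then many insertions are needed to advance by two epochs.

A *quotient* of a graph is obtained by identifying the nodes in each class of a partition, deleting loops, and merging parallel edges by adding their capacities.

**Algorithm 1**

A call receives an interval $[k,k']$ of epochs, a quotient $K$ of $G_{s_k}$, and the list of edges $g_t$ with $s_k<t<s_{k'+1}$, whose ends are named as nodes of $K$. The first call has interval $[1,r]$ and the partition into singletons.

*Step 1* Contract all edges of $K$ of capacity greater than $U_{k'}$. Replace $K$ by the resulting quotient, and rename the ends of the listed edges.

*Step 2* If $k=k'$, apply Lemma 3.2 to $K$ and the list, where inserting a loop changes nothing. Output the cut values and return.

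*Step 3* Let $h=\lfloor(k+k')/2\rfloor$. Recurse on $[k,h]$ with $K$. Recurse on $[h+1,k']$ with the graph obtained from $K$ by adding the edges $g_t$ with $s_k<t\le s_{h+1}$. Pass the appropriate part of the list to each call.

**Theorem 3.1** *Algorithm 1 computes $\lambda_t$ for all $t\ge s_1$ in $\tilde O(m\min\{\eta,1+\log W\})$ time.*

*Proof* We claim that in a call on $[k,k']$, no cut of $G_{s_k}$ of capacity at most $U_{k'}$ separates two nodes of one class. This holds at the start of the first call. Step 1 preserves it, because such a cut is a cut of $K$ with the same capacity and so contains no contracted edge. The property passes to both recursive calls, because the bound $U_{k'}$ can only decrease and cut capacities can only increase.

If $t$ lies in epoch $k$, then by (5) a minimum cut of $G_t$ has capacity at most $U_k$ in $G_{s_k}$. It therefore survives in the call on $[k,k]$. Every cut of a quotient is also a cut of the original graph. Thus the graphs in Step 2 have at least two nodes and have minimum cut values $\lambda_t$. They satisfy the growth condition of Lemma 3.2 by (5). This proves correctness.

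Next we bound the number $\nu$ of nodes of $K$ after Step 1. Suppose that $k'+2\le r$. Every edge of $G_{s_k}$ of capacity greater than $U_{k'}$ now has both ends in one class. Since $\gamma_{k'+2}>U_{k'}$, the edges of $G_{s_{k'+2}}$ of capacity greater than $U_{k'}$ connect $V$. At most $s_{k'+2}-s_k$ of these edges are absent from $G_{s_k}$. Consequently
$$\nu\le1+s_{k'+2}-s_k.\tag{6}$$

Consider one level of the recursion. Its intervals are disjoint, so at most two calls have $k'+2>r$, and each of their graphs has at most $N$ edges. For every other call, $s_{k'+2}-s_k$ is the total length of epochs $k,\dots,k'+1$. When (6) is summed over these calls, each epoch is counted at most twice. These calls therefore have at most $r+2N\le3N$ nodes in total.

Each graph $K$ is a simple minor of $G$, so it has at most $\eta\nu$ edges. The graphs on one level thus have total size $O(N\eta)$. Their total size is also $O(Nr)$, because there are at most $r$ calls. The lists on one level have total length at most $N$.

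Apart from the first call, the input of a call has size at most that of its parent's contracted graph plus its parent's list. The work within a call is near-linear in its input, by sorting and Lemma 3.2. There are $O(\log N)$ levels, so the total time is $\tilde O(N\min\{\eta,r\})$. □

For dense graphs we proceed differently. We first find suitable orders for all query times, and then evaluate them together. From here through Theorem 3.2, assume that $G$ is simple, so that $N\le n^2$.

**Lemma 3.3** *In $\tilde O(n^2)$ total time one can find, for every query time $t\ge s_1$, two orders of $V$, one of which displays a minimum cut of $G_t$.*

*Proof* Consider an epoch $k$ that contains a query time. Let $K_{s_k}$ consist of a maximum spanning tree $T$ of $G_{s_k}$ together with all edges of $G_{s_k}$ whose capacities lie in
$$[\gamma_k/(20N),\ U_k].\tag{7}$$
For $t$ in the epoch, obtain $K_t$ by adding $g_{s_k+1},\dots,g_t$. Since $T\subseteq K_t\subseteq G_t$, we have $\gamma_k\le\lambda(K_t)\le U_k$. Hence Lemma 3.2 applies to these graphs.

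The ends of an omitted edge of capacity greater than $U_k$ are joined in $T$ by edges of capacity greater than $U_k$. A minimum cut of $K_t$ therefore does not separate them. The remaining omitted edges have total capacity at most $\gamma_k/20$. It follows that
$$\lambda_t\le\lambda(K_t)+\gamma_k/20\le\tfrac{21}{20}\lambda(K_t).$$
A minimum cut of $G_t$ has capacity at most $\lambda_t$ in $K_t$. It is therefore displayed by the pair of orders supplied by Lemma 3.2.

At most $n$ epochs are processed. Their trees have $O(n^2)$ edges in total, and can be copied during the computation of the $\beta_t$. Since $\gamma_{k+1}>N\gamma_k$ and $N\ge2$, each capacity lies in $O(1)$ of the ranges (7). After sorting by capacity, we can thus list all the initial graphs and insertions in $\tilde O(N+n^2)$ time. Their total size is $O(N+n^2)$, and Lemma 3.2 gives the time bound. □

The next lemma shows that a few matrix–vector products suffice to search an order exactly. We use the notation of (2).

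**Lemma 3.4** *For each integer $1\le\Delta\le n$ there is a set $\Lambda$ of $O(n/\Delta)$ indices, depending only on $n$ and $\Delta$, with the following property. Given an order, access to the entries of $L$, and the vectors $Lx_i$ for $i\in\Lambda$, a lightest displayed cut can be found in $O(n^2/\Delta+n\Delta\log n)$ time.*

*Proof* Call a block *large* if its defining interval has more than $\Delta$ indices. There are $O(n/\Delta)$ large blocks. Let $\Lambda$ consist of $1$, the multiples of $\Delta$ up to $n$, and the first and last row of every large block.

For $i\in\Lambda$, the prefix sums of $Lx_i$ along the order give row $i$ of $Z$, and by symmetry also column $i$. This takes $O(n^2/\Delta)$ time. For $i,j\ge2$ we have
$$Z(i,j)=Z(i-1,j)+Z(i,j-1)-Z(i-1,j-1)+L(v_i,v_j).\tag{8}$$
Any contiguous $a\times a'$ submatrix of $Z$ can therefore be computed in $O((a+\Delta)(a'+\Delta))$ time. Indeed, extend it upward and to the left until its first row and first column have indices in $\Lambda$, and fill it in by (8).

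The band $|i-j|\le\Delta$ is covered by $O(n/\Delta)$ squares of side at most $2\Delta$, so it can be computed in $O(n\Delta)$ time. It contains the diagonal and all blocks that are not large. From now on, (2) converts an entry of $Z$ into the corresponding entry of $C$ in constant time.

Consider a large block $I\times J$. Scan each row in $I\cap\Lambda$ for its first minimum. A fixed row has disjoint column sets in different blocks, so all these scans together take $O(n^2/\Delta)$ time.

By monotonicity, each row between two consecutive members of $I\cap\Lambda$ has its first minimum between their first minima. This confines the remaining search to fewer than $|I\cap\Lambda|$ rectangles. Each has height at most $\Delta$, and their total width is at most $|J|+|I\cap\Lambda|$. Computing and scanning them takes
$$O\bigl(\Delta|J|+\Delta^2|I\cap\Lambda|\bigr)$$
time. This sums to $O(n\Delta)$ on each of the $O(\log n)$ levels of blocks. □

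Write $L_t$ for the Laplacian of $G_t$.

**Algorithm 2**

*Step 1* Compute the orders of Lemma 3.3. Set $\Delta=\lceil n^{(\omega-1)/2}\rceil$ and form $\Lambda$.

*Step 2* Assign to each query time $t\ge s_1$ the *checkpoint* $t'=n\Delta\lfloor t/(n\Delta)\rfloor$. For each checkpoint $t'$, collect the vectors $x_i$, $i\in\Lambda$, of all orders assigned to it. Multiply $L_{t'}$ by these vectors in batches of at most $n$, using fast matrix multiplication.

*Step 3* Sweep through the insertions, maintaining $L_t$ as an array. At each query time $t\ge s_1$, and for each of its two orders, compute $L_tx_i=L_{t'}x_i+(L_t-L_{t'})x_i$ for $i\in\Lambda$ and apply Lemma 3.4. Output the smaller of the two values.

**Theorem 3.2** *If $G$ is simple, Algorithm 2 computes $\lambda_t$ at all query times $t\ge s_1$ in $\tilde O(n^{(3+\omega)/2})$ time.*

*Proof* Correctness follows from Lemmas 3.3 and 3.4.

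There are at most $2n$ orders, and hence $O(n^2/\Delta)$ vectors in Step 2. Since $N\le n^2$, there are $O(n/\Delta)$ checkpoints, each with at most one incomplete batch. Step 2 thus uses $O(n/\Delta)$ products of $n\times n$ matrices.

In Step 3, the matrix $L_t-L_{t'}$ is the Laplacian of fewer than $n\Delta$ edges, and we store it by adjacency lists. Add its columns to a running vector in the order $v_1,\dots,v_n$, and copy the vector whenever the index lies in $\Lambda$. This gives all corrections for one order in $O(n\Delta+n^2/\Delta)$ time.

The total time is therefore
$$\tilde O\bigl(n^{\omega+1}/\Delta+n^3/\Delta+n^2\Delta\bigr)=\tilde O\bigl(n^{(3+\omega)/2}\bigr).\qquad\square$$

Together with Lemma 3.1, the two theorems give the result of this section.

**Theorem 3.3** *Problem (4) can be solved deterministically within the bounds (1).*

The following reduction shows what a further improvement for arbitrary weights would have to achieve.

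**Proposition 3.1** *Let $K$ be a simple graph on $k$ nodes with nonnegative real capacities $y$. Let $S_1,\dots,S_k$ be sides of cuts of $K$, and let $a_1,\dots,a_k$ be real numbers. Computing $\min_i\bigl(a_i+y(\delta_K(S_i))\bigr)$ reduces in $O(k^2)$ time to problem (4) on a multigraph with $O(k^2)$ edges, in which $F$ is a spanning tree.*

*Proof* Unless stated otherwise, edges have $l_e=0$ and $u_e=k$. Give the edges of $K$ cost $0$ and weights $y$, and add two nodes $z,z'$.

For $i=1,\dots,k$, let $b_i$ be $1+2\max_j|a_j|$ plus the total weight of all edges present before round $i$. In round $i$, add an edge $zz'$ of weight $b_i$. Also join $z$ to every node of $S_i$, and $z'$ to every other node of $K$, by edges of weight $2b_i$. All edges of round $i$ have cost $i-1$.

Let $\rho_i$ be the weight of the edges of rounds $1,\dots,i$ that leave $S_i\cup\{z\}$. Running totals of the weights joining each node to $z$ and to $z'$ give $\rho_i$ in $O(k)$ time. Among the edges of cost less than $i$, this cut has weight $y(\delta_K(S_i))+\rho_i<2b_i$. Every other cut contains an edge of weight $2b_i$, so this cut is minimum.

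Since $\rho_i\ge b_i\ge\rho_{i-1}+2\max_j|a_j|$ for $i\ge2$, the numbers $\alpha_i=a_i-\rho_i$ are nonincreasing. Put $\alpha_0=\alpha_1$.

For each $i$, attach a new node to $z$ by two edges. The first has cost $0$, weight $0$ and $l_e=u_e=0$. The second belongs to $F$ and has cost $i$, weight $\alpha_{i-1}-\alpha_i$ and $l_e=i-1$. Complete $F$ to a spanning tree with new edges of cost and weight $0$.

Now $P=\{1,\dots,k\}$ and $w(A(i))=\alpha_i-\alpha_k$. The admissible cuts are exactly those that keep all attached nodes with $z$. By Lemma 2.2, the optimal value is $\min_i\bigl(a_i+y(\delta_K(S_i))\bigr)-\alpha_k$. □

## 4 Two mixed type problems

We turn to the problems
$$\min\{h^b(d): d\text{ satisfies (a), (b) and }h^s(d)\le M\},\tag{9}$$
$$\min\{h^s(d): d\text{ satisfies (a), (b) and }h^b(d)\le M\}.\tag{10}$$
For $F=T^0$, these are problems (9) and (10) of [4].

For $\theta\ge0$, let $f(\theta)$ be the optimal value of (4) after setting $l_e=u_e=0$ for every edge with $w_e>\theta$. Put $f(\theta)=\infty$ if that instance is infeasible. The function $f$ is nonincreasing, which permits the bisection used by Liu and Wang.

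**Algorithm 3**

*Step 1* Sort the set $\Theta=\{0\}\cup\{w_e:e\in E\}$. If $f(\max\Theta)>M$, report that (9) is infeasible and stop.

*Step 2* Find by bisection the least $\theta\in\Theta$ with $f(\theta)\le M$, evaluating $f$ by Theorem 3.3.

*Step 3* Output a vector attaining $f(\theta)$.

**Theorem 4.1** *For every nonempty forest $F$ and all nonnegative real weights, problems (9) and (10) can be solved, or shown to be infeasible, by deterministic strongly polynomial algorithms with the following running times:*

1. *$\tilde O(m\min\{\eta,1+\log W\})$. This is always $\tilde O(m^{3/2})$. It is $\tilde O(m)$ if $G$ excludes a fixed minor or if $W\le m^{O(1)}$.*
2. *$\tilde O(n^{(3+\omega)/2})$ if $G$ is simple. With $\omega=2.376$ this is $O(n^{2.69})$.*

*In particular, $O(mn^{0.9})$ time suffices for every simple graph.*

*Proof* A vector $d$ satisfies $h^b(d)\le\theta$ exactly when it leaves every edge with $w_e>\theta$ unchanged. Thus (10) is the instance of (4) that defines $f(M)$. Likewise, (9) has a solution of value at most $\theta$ exactly when $f(\theta)\le M$. All values of $h^b$ lie in $\Theta$, so Algorithm 3 is correct. It solves $O(\log m)$ instances of (4), all with the original graph and weights. Theorem 3.3 gives both time bounds.

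For the last assertion, take $\omega=2.376$ and use the algorithm with the smaller bound. Then
$$\min\{m^{3/2},n^{2.688}\}\le(m^{3/2})^{2/3}(n^{2.688})^{1/3}=mn^{0.896}.$$

Outside the matrix products, the data are only added, subtracted, compared and scaled by rational factors of $O(\log m)$ bits. Each matrix product has a $0$–$1$ factor and uses a fixed bilinear recursion of logarithmic depth. On rational input, all intermediate numbers therefore have polynomial length, and the algorithms are strongly polynomial. □

## 5 Concluding remarks

The sum-type problem and both mixed problems can be solved polynomially faster than by computing one minimum cut per candidate value, with no restriction on the magnitudes of the weights. For graphs excluding a fixed minor, and for polynomially bounded weight ratios, our bounds are optimal up to logarithmic factors.

It remains open whether $O(m^{3/2-\varepsilon})$ operations suffice for all graphs and all real weights, for some $0<\varepsilon<1/2$. By Proposition 3.1, such a bound would solve the problem of $k$ prescribed cuts in $O(k^{3-2\varepsilon})$ operations, which we know how to do only by fast matrix multiplication. A near-linear bound would solve it in $\tilde O(k^2)$ operations. This is evidence of difficulty, and we do not claim a lower bound.
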